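# The Approximability of Polynomial Minimization With Concave Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best polynomial time approximation ratio, up to an arbitrarily small loss in the exponent, for minimizing a positive definite form $f$ of fixed even degree $d\ge4$ under $m$ constraints $x^{\mathrm T}A_ix\ge1$ with $A_i\succeq0$. The answer involves a doubling constant $C$, supplied with the input, such that $f(x+y)\le C(f(x)+f(y))$. Every positive definite form has one, and $C=2^{d-1}$ works for all convex forms. We show that the nonconvex semidefinite relaxation of Luo and Zhang yields a randomized polynomial time algorithm with ratio $O((Cm^2)^{d/2})$, independent of the dimension. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio $(Cm^2)^{d/2-\epsilon}$ is unattainable for every $\epsilon>0$, and neither the exponent of $C$ nor that of $m$ can be lowered. Under the same assumption, the known ratios $O(m^2)$ for real quadratic minimization and $O(m)$ for complex multicast beamforming have optimal exponents.

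## 1 Introduction

This paper concerns the polynomial optimization model

$$\boxed{\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x^{\mathrm T}A_ix\ge1,\ i=1,\dots,m,\end{array}}\tag{1.1}$$

where $f$ is a form (homogeneous polynomial) of degree $d=2k$ on $\mathbb R^n$, and the $A_i$ are nonzero positive semidefinite matrices. We write $f_{\min}$ for the optimal value. The degree is fixed, and constants in $O(\cdot)$ depend only on $d$. Unless stated otherwise, $f$ is positive definite. A number $C\ge1$ is a **doubling constant** of $f$ if

$$f(x+y)\le C\,\bigl(f(x)+f(y)\bigr)\qquad\text{for all }x,y\in\mathbb R^n.\tag{1.2}$$

For $d=2$, the model contains the furthest hyperplane problem [8] and, over the complex numbers, multicast beamforming [13]. Luo, Sidiropoulos, Tseng and Zhang [10] proved that semidefinite programming (SDP) with Gaussian rounding gives the ratio $O(m^2)$ in the real case and $O(m)$ in the complex case. They also showed that this particular relaxation can do no better. For arbitrary algorithms, the lower bounds known to us are NP-hardness [10, 13] and hardness within a constant factor [8].

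Luo and Zhang [11] introduced a relaxation of the quartic case, in which $f$ is replaced by its mean under a Gaussian distribution with variable covariance. The relaxed problem is a nonconvex quadratic SDP. They obtained a relative approximation guarantee for $m=1$, and asked whether the relaxed problem can be approximated efficiently for $m\ge2$. They also observed that, for general quartic objectives, (1.1) has no multiplicative approximation unless $\mathrm P=\mathrm{NP}$. Later work such as [6] gave dimension-dependent ratios for the companion maximization model.

Our aim is to identify what governs the multiplicative approximability of (1.1). The main result is that the optimal ratio is $(Cm^2)^{d/2}$, up to an arbitrarily small change in the exponent.

**Theorem 1.1** *Fix an even degree $d=2k\ge4$. Consider rational instances of* (1.1) *in which $f$ is positive definite and a doubling constant $C$ is part of the input.*

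(a) *A randomized polynomial time algorithm finds, with probability at least $2/3$, a feasible $\hat x$ with $f(\hat x)\le O((Cm^2)^k)\,f_{\min}$.*

(b) *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\epsilon>0$, no randomized polynomial time algorithm attains the ratio $(Cm^2)^{k-\epsilon}$. If such an algorithm attains a constant multiple of $C^am^bn^c$ for fixed $a,b,c\ge0$, then $a\ge k$ and $b\ge d$.*

For quartic forms the threshold is thus $C^2m^4$, and for convex quartic forms it is $m^4$. Part (a) rests on an $O(C^k)$-approximation of the relaxed problem for any number of constraints (Theorem 5.1). This answers the question of [11] for the minimization model with positive definite objective. The construction behind part (b) also shows that the exponents in [10] are optimal among all randomized polynomial time algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 6.1 and 7.1). We prove nothing new about the maximization model.

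Several ingredients have precedents. Dimension-free ratios for a single constraint and a sum of powers of linear forms appear in [3]. Closest to our algorithm is the framework of Bhattiprolu, Lee and Naor [1], who optimize over Gaussian covariances to maximize a quadratic form on a convex body of bounded type-2 constant. Our derivative estimate resembles the generalized Cauchy–Schwarz inequalities for convex forms [4]. Here $f$ need not be convex and there are many nonconvex constraints. On the hardness side, Matoušek and Sidiropoulos [12] obtained polynomial gaps for embedding problems by discretizing a continuous obstruction. The principle that a moment matrix of low rank must encode a solution comes from flat extension theory [2], and was used over $\mathbb F_2$ by Khot and Saket [9]. We prove the quantitative real version that we need.

## 2 Preliminaries

### 2.1 Complexity and approximation

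A feasible point $\hat x$ is an **$\alpha$-factor approximate solution** of (1.1) if $f(\hat x)\le\alpha f_{\min}$. A randomized algorithm **attains the ratio** $\alpha$ if it returns such a point with probability at least $2/3$. Running times are measured in the bit length of the input, including that of $C$. As is customary, we treat Gaussian sampling and the final rescaling as exact. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\sigma_j$ denotes the $j$-th largest singular value.

Condition (1.2) is a promise, which the algorithm does not verify. It is preserved by invertible linear changes of variables and by sums of forms. A convex form satisfies it with $C=2^{d-1}$. If $f_0\le f\le\Lambda f_0$ for a convex form $f_0$, then $C=2^{d-1}\Lambda$ works for $f$. Taking $f_0$ to be a multiple of $\|x\|^d$ shows that every positive definite form has a doubling constant.

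### 2.2 Two motivating examples

For a quartic form, the relaxed objective of [11] is $g(X)=\frac13\mathrm E[f(\xi)]$ with $\xi\sim N(0,X)$. The following examples explain the two factors in $C^2m^4$.

**Example 1.** We adapt a construction from [10]. Let $n=2$, $f(x)=\|x\|^4$ and $A_i=a_ia_i^{\mathrm T}$, where $a_i=(\cos\frac{\pi i}{m},\sin\frac{\pi i}{m})$. For every $x$, some $i$ satisfies $|a_i^{\mathrm T}x|\le\|x\|\sin\frac{\pi}{2m}$. Hence $f_{\min}\ge(2m/\pi)^4$. On the other hand, $X=I$ satisfies $\operatorname{tr}(A_iX)=1$ and $g(I)=8/3$. The relaxation gap is therefore at least $6m^4/\pi^4$. In particular, the gap estimate $O(\max\{m^2,mn\})$ in Section 2.2 of the 2009 manuscript of [11] needs correction. Theorem 4.1 gives the right order.

**Example 2.** For $K\ge1$, minimize

$$f(x)=K^{-2}x_1^4+9x_1^2x_2^2+x_2^4$$

subject to $\|x\|^2\ge1$. If $f(x)\le1$, then $x_1^2\le K$ and $x_2^2\le1$. It follows that $176K$ is a doubling constant. The relaxed objective is

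$$g(X)=K^{-2}X_{11}^2+3X_{11}X_{22}+6X_{12}^2+X_{22}^2 .$$

On $\{X\succeq0:\operatorname{tr}X\ge1\}$ it has a local minimum of value $1$ at $\operatorname{diag}(0,1)$, while its value at $\operatorname{diag}(1,0)$ is $K^{-2}$. A narrow valley of $f$ can thus conceal a factor of order $C^2$. In Section 6 we hide the solution of an NP-hard problem in such a valley.

## 3 Relaxation to a Polynomial SDP

Let $c_d=1\cdot3\cdots(d-1)$ be the $d$-th moment of a standard Gaussian variable. The relaxation of [11] is

$$\boxed{\begin{array}{ll}\text{minimize}& g(X)=c_d^{-1}\,\mathrm E_{\xi\sim N(0,X)}[f(\xi)]\\ \text{subject to}& \operatorname{tr}(A_iX)\ge1,\ i=1,\dots,m,\\ & X\succeq0.\end{array}}\tag{3.1}$$

Since $g(xx^{\mathrm T})=f(x)$, its optimal value satisfies $g_{\min}\le f_{\min}$. We also use the gradient of $g$,

$$H(X)=(2c_d)^{-1}\,\mathrm E_{\xi\sim N(0,X)}[\nabla^2f(\xi)].$$

By Wick's formula, $g(X)$ and $H(X)$ are polynomials in $X$, and they can be evaluated exactly in polynomial time. Gaussian integration by parts and Euler's identity give

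$$\operatorname{tr}\bigl(X\,\mathrm E[\nabla^2f(\xi)]\bigr)=\mathrm E[\xi^{\mathrm T}\nabla f(\xi)]=d\,\mathrm E[f(\xi)],$$

that is,

$$\operatorname{tr}(H(X)X)=k\,g(X).\tag{3.2}$$

Let $\mu$ and $F$ be the minimum and maximum of $f$ on the unit sphere. The variable $\|\xi\|^2$ is a nonnegative combination of squared standard Gaussians with total weight $\operatorname{tr}X$. By Jensen's inequality,

$$c_d^{-1}\mu\,(\operatorname{tr}X)^k\le g(X)\le F\,(\operatorname{tr}X)^k\qquad(X\succeq0).\tag{3.3}$$

In particular, the minimum in (3.1) is attained and positive.

## 4 Approximation Ratios

We first bound the loss in passing from (3.1) back to (1.1). The doubling constant plays no role in this step.

**Theorem 4.1** *Let $f$ be any nonnegative form of degree $d=2k$, and let $X$ be feasible for* (3.1). *Draw $\xi\sim N(0,X)$ and put $\hat x=\xi/\sqrt{\min_i\xi^{\mathrm T}A_i\xi}$. Then $\hat x$ is almost surely feasible for* (1.1), *and with probability at least $1/3$,*

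$$f(\hat x)\le3c_d\,(9e)^k\,m^d\,g(X).$$

The proof follows the quadratic case [10] and uses a standard lower tail estimate (compare [14]).

**Lemma 4.1** *Let $A\succeq0$ and $\xi\sim N(0,X)$, with $\operatorname{tr}(AX)\ge1$. Then $\operatorname{Prob}\{\xi^{\mathrm T}A\xi\le\tau\}\le\sqrt{e\tau}$ for every $\tau>0$.*

**Proof.** Let $\lambda_j\ge0$ be the eigenvalues of $X^{1/2}AX^{1/2}$, so that $\sum_j\lambda_j\ge1$. For $s>0$,

$$\operatorname{Prob}\{\xi^{\mathrm T}A\xi\le\tau\}\le e^{s\tau}\prod_j(1+2s\lambda_j)^{-1/2}\le e^{s\tau}(1+2s)^{-1/2}.\tag{4.1}$$

Take $s=1/(2\tau)$. **Q.E.D.**

**Proof of Theorem 4.1.** By Lemma 4.1, all the numbers $\xi^{\mathrm T}A_i\xi$ are almost surely positive, so $\hat x$ is defined and feasible. Put $\tau=1/(9em^2)$. By the union bound, $\min_i\xi^{\mathrm T}A_i\xi\le\tau$ has probability at most $1/3$. By Markov's inequality, $f(\xi)>3c_d\,g(X)$ has probability at most $1/3$. If neither event occurs, then $f(\hat x)\le\tau^{-k}\cdot3c_d\,g(X)$. **Q.E.D.**

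## 5 Approximation of the Relaxed Problem

Although $g$ is not convex, we apply the ellipsoid method to (3.1) as if it were. A gradient cut may then remove the optimum. We show that this can happen only at a point which is already a good approximate solution.

**Theorem 5.1** *Let $f$ be positive definite of fixed degree $d=2k\ge2$, with a given doubling constant $C$. A deterministic polynomial time algorithm finds a feasible solution $\hat X$ of* (3.1) *with*

$$g(\hat X)\le(2dC)^k\,g_{\min}.$$

We state the two estimates needed and defer their proofs to the end of the section.

**Proposition 5.1** *For all $X,Y\succeq0$,*

$$\operatorname{tr}(H(X)Y)\le\tfrac12d^2C\;g(X)^{1-1/k}\,g(Y)^{1/k}.$$

**Lemma 5.1** *A positive rational lower bound on $\mu$ can be computed in polynomial time.*

We use the central-cut ellipsoid method in the following form [5, Theorem 3.2.1]. Given a dimension $D$ and radii $0<\rho<R$, it queries rational points $z\in\mathbb R^D$. Each query is answered with a nonzero rational vector $v$, which defines the cut $v^{\mathrm T}(y-z)\le0$. The number and bit length of the queries are polynomial in $D$ and the bit lengths of $\rho$ and $R$. At termination, no ball of radius $\rho$ inside the ball $\{\|y\|\le R\}$ satisfies all the cuts.

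**Proof of Theorem 5.1.** Let $Y^*$ be optimal for (3.1). The matrix $X_0=I/\min_i\operatorname{tr}A_i$ is feasible, and every feasible matrix has trace at least $1/\operatorname{tr}A_1$. Thus (3.3) gives

$$(\operatorname{tr}Y^*)^k\le c_d\,g(X_0)/\mu,\qquad g_{\min}\ge c_d^{-1}\mu\,(\operatorname{tr}A_1)^{-k}.$$

Also, $F$ is at most the sum of the absolute values of the coefficients of $f$. By Lemma 5.1 we can therefore compute an upper bound on $\operatorname{tr}Y^*$ and a rational $r\in(0,1)$ with $F(3nr)^k\le g_{\min}$. Consider

$$\mathcal B=\{Y^*+Z:\ rI\preceq Z\preceq3rI\}.$$

Every member of $\mathcal B$ is feasible, and $g(Z)\le g_{\min}$ for each such $Z$ by (3.3). In the coordinates given by the upper triangular entries, $\mathcal B$ contains a ball of radius $r/2$ and lies in a ball about the origin of known radius $R$.

Run the ellipsoid method with these radii, and answer a query $X$ as follows.

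1. If $X\not\succeq0$, find a rational $v$ with $v^{\mathrm T}Xv<0$ and answer $-vv^{\mathrm T}$.
2. Otherwise, if $\operatorname{tr}(A_iX)<1$ for some $i$, answer $-A_i$.
3. Otherwise record $X$ and answer $H(X)$, which is nonzero by (3.2).

Here a matrix $V$ defines the cut $\operatorname{tr}(V(Y-X))\le0$. The output $\hat X$ is the recorded matrix with the smallest value of $g$.

Some $Y^*+Z\in\mathcal B$ must violate a cut. Cuts of the first two kinds hold on the whole feasible set, so the violated cut comes from a recorded matrix $X$. By (3.2) and Proposition 5.1,

$$k\,g(X)=\operatorname{tr}(H(X)X)<\operatorname{tr}(H(X)Y^*)+\operatorname{tr}(H(X)Z)\le d^2C\,g(X)^{1-1/k}\,g_{\min}^{1/k}.$$

Since $d^2/k=2d$, we obtain $g(\hat X)\le g(X)\le(2dC)^kg_{\min}$. **Q.E.D.**

**Proof of Theorem 1.1(a).** Apply Theorem 4.1 to $\hat X$ three times independently and keep the best point. With probability at least $1-(2/3)^3>2/3$,

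$$f(\hat x)\le3c_d\,(18e\,d\,C\,m^2)^k\,f_{\min}.\qquad\textbf{Q.E.D.}$$

It remains to prove the two estimates. Both come from the following lemma.

**Lemma 5.2** *For all $x,y\in\mathbb R^n$,*

$$|y^{\mathrm T}\nabla f(x)|\le dC\,f(x)^{1-1/d}f(y)^{1/d},\qquad|y^{\mathrm T}\nabla^2f(x)\,y|\le d^2C\,f(x)^{1-1/k}f(y)^{1/k}.$$

**Proof.** By homogeneity and continuity we may assume $f(x)=f(y)=1$. Then (1.2) gives $0\le f(x+\tau y)\le2C$ for $|\tau|\le1$. Hence

$$T(\theta)=f(x+y\sin\theta)-C$$

is a trigonometric polynomial of degree at most $d$ with $|T|\le C$. Bernstein's inequality $\max|T'|\le d\max|T|$, applied twice, gives $|T'(0)|\le dC$ and $|T''(0)|\le d^2C$. These two derivatives are $y^{\mathrm T}\nabla f(x)$ and $y^{\mathrm T}\nabla^2f(x)y$. **Q.E.D.**

**Proof of Proposition 5.1.** Let $\xi\sim N(0,X)$ and $\eta\sim N(0,Y)$ be independent. By Lemma 5.2 and Jensen's inequality,

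$$\operatorname{tr}(H(X)Y)=\frac{\mathrm E[\eta^{\mathrm T}\nabla^2f(\xi)\eta]}{2c_d}\le\frac{d^2C}{2c_d}\,(\mathrm E f(\xi))^{1-1/k}(\mathrm E f(\eta))^{1/k}.$$

The right-hand side is the stated bound. **Q.E.D.**

**Proof of Lemma 5.1.** Let $\xi\sim N(0,I)$ and $\Gamma=\mathrm E[\nabla f(\xi)\nabla f(\xi)^{\mathrm T}]$. This rational matrix is computable in polynomial time. If $y^{\mathrm T}\Gamma y=0$, then $y^{\mathrm T}\nabla f(x)=0$ for all $x$, and $x=y$ gives $f(y)=0$. So $\Gamma\succ0$. For a unit vector $y$, Lemma 5.2 yields

$$\frac{\det\Gamma}{(\operatorname{tr}\Gamma)^{n-1}}\le y^{\mathrm T}\Gamma y\le d^2C^2\,\bigl(1+\mathrm E[f(\xi)^2]\bigr)\,f(y)^{1/k}.$$

This gives the required rational lower bound on $f(y)$. **Q.E.D.**

## 6 Hardness of Approximation

We build one gadget in the constraints, which accounts for $m^d$, and one in the objective, which accounts for $C^k$. Both encode the same problem, so their gaps multiply.

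A **sign system** consists of at most $N$ equations $\ell_c(s)=0$ in unknowns $s\in\{-1,1\}^N$. Each $\ell_c$ is a nonconstant affine function with integer coefficients. The absolute values of its coefficients, including the constant term, sum to at most $6$.

Any circuit of NAND gates can be written as a sign system of linear size, with $+1$ standing for true. A gate with inputs $s_a,s_b$ and output $s_o$ becomes

$$s_a+s_b+2s_o-s_w-1=0,$$

where $s_w$ is a new unknown. For each of the four inputs, this equation forces the correct $s_o$ and a unique $s_w$. One more equation sets the output of the circuit to $1$. The number of solutions is preserved. Thus solvability of sign systems is NP-hard. Moreover, by the Valiant–Vazirani theorem [15], a randomized polynomial time algorithm that distinguishes systems with exactly one solution from systems with none would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

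### 6.1 The number of constraints

**Theorem 6.1** *Fix an even $d\ge2$ and $\epsilon>0$, and restrict* (1.1) *to $f(x)=\|x\|^d$ and matrices $A_i$ of rank one. Approximating $f_{\min}$ within $m^{d-\epsilon}$ is NP-hard. If 3SAT has no randomized algorithm running in time $2^{o(\nu)}$ on formulas with $\nu$ variables, then no randomized polynomial time algorithm attains the ratio $(m/\log^3m)^d$ for all large $m$.*

The idea is that a linear function which stays away from zero on a fine grid along a segment must keep its sign there, or else be very steep.

**Lemma 6.1** *Given a sign system and an integer $h\ge1$, one can list, in time polynomial in $N$ and $h$, between $h$ and $3h(N+1)^2$ nonzero rational linear forms $a$ on $\mathbb R^{N+1}$, each of norm at most $156$, with the following properties.*

(i) *If $s$ is a solution, then $|a(1,s)|\ge1$ for every listed $a$.*

(ii) *If there is no solution, then for every $x$ some listed $a$ satisfies $|a(x)|\le72\|x\|/h$.*

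**Proof.** Write $x=(x_0,\dots,x_N)$, and make each $\ell_c$ linear by multiplying its constant term by $x_0$. Consider the pairs $(v,w)$ of linear forms

$$\bigl(x_i,\ \tfrac{11}{12}x_j\bigr)\quad(i\ne j),\qquad\bigl(x_0,\ 2\ell_c\bigr)\quad(\text{all }c).$$

There are at most $(N+1)^2$ pairs, and always $\|w\|\le12$. For each pair, list the $2h+1$ forms

$$a=12\,(v+\tau w),\qquad\tau\in[-1,1]\cap\tfrac1h\mathbb Z .$$

They are nonzero, because $v$ and $w$ are linearly independent. If $s$ is a solution, then $|v|=1$ and $|w|\le11/12$ at $(1,s)$. This proves (i).

For (ii), suppose first that $|v(x)|>|w(x)|$ for every pair. Then no coordinate of $x$ vanishes, and we may assume $x_0>0$. Put $M=\max_j|x_j|$ and $s_j=\operatorname{sign}x_j$. The first family of pairs gives $|x_j-Ms_j|<M/12$ for all $j$, and the second gives $|\ell_c(x)|<M/2$. Therefore

$$M\,|\ell_c(s)|<M/2+6M/12=M .$$

Each $\ell_c(s)$ is an integer, so $s$ is a solution, a contradiction.

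Hence some pair has $|v(x)|\le|w(x)|$, and $v(x)+\tau^*w(x)=0$ for some $\tau^*\in[-1,1]$. At the nearest grid point, $|a(x)|\le12|w(x)|/(2h)\le72\|x\|/h$. **Q.E.D.**

**Proof of Theorem 6.1.** Impose $a(x)^2\ge1$ for all the listed forms. A solvable system gives $f_{\min}\le(N+1)^{d/2}$, and an unsolvable one gives $f_{\min}\ge(h/72)^d$. The ratio of these thresholds is at least

$$\left(\frac{m}{216\,(N+1)^{5/2}}\right)^d.$$

If $h$ is a sufficiently large fixed power of $N+1$, this exceeds $m^{d-\epsilon}$. If $h=2^{\lceil N/\log N\rceil}$, it exceeds $(m/\log^3m)^d$ for large $N$, while the instance has size $2^{o(N)}$. An algorithm with that ratio would solve 3SAT in time subexponential in the number of clauses. By the sparsification lemma [7], it would then do so in time subexponential in the number of variables. **Q.E.D.**

### 6.2 The doubling constant

Let $d=2k\ge4$. We need a form that vanishes to order exactly $d-2$ along the line encoding the solution, and that can be written down without knowing this line.

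We may assume $N\ge k$, by adding unknowns that are forced to equal $1$. Let $y=(y_S)\in\mathbb R^n$ be indexed by the sets $S\subseteq\{1,\dots,N\}$ with $|S|\le4k$, and write $s^S=\prod_{j\in S}s_j$. We use the following notation in the analysis only.

- If the system has a unique solution $\bar s$, put $u=(\bar s^S)_S$ and $y'=y-y_\emptyset u$.
- If the system has no solution, put $y'=y$.

In both cases $y\mapsto y'$ is linear.

**Proposition 6.1** *There is an integer $\beta$, depending only on $k$, with the following property. From a sign system one can compute in polynomial time a form $p$ of degree $d$ on $\mathbb R^n$ with integer coefficients. If the system has at most one solution, then with $B=n^\beta$ we have, for all $y$,*

$$B^{-1}\|y\|^2\|y'\|^{d-2}\le p(y)\le B\,\|y\|^2\|y'\|^{d-2},\qquad\|y'\|\le B\|y\|.$$

We first deduce the main theorem.

**Proof of Theorem 1.1(b).** Take a sign system with at most one solution, and integers $h,K\ge1$. Let

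$$f(y)=p(y)+K^{-k}\|y\|^d .$$

Impose $\|y\|^2\ge1$, and $a(y_\emptyset,y_{\{1\}},\dots,y_{\{N\}})^2\ge1$ for each form $a$ of Lemma 6.1. Then $f$ is positive definite and $m\le4h(N+1)^2$.

To find a doubling constant, put

$$\varphi(y)=\|y\|^2\|y'\|^{d-2}+K^{-k}\|y\|^d,$$

so that $B^{-1}\varphi\le f\le B\varphi$. If $\varphi(y)\le1$, then $\|y\|^2\le K$ and

$$\|y'\|^d\le B^2\|y\|^2\|y'\|^{d-2}\le B^2 .$$

Consequently $\varphi(x),\varphi(y)\le1$ implies $\varphi(x+y)\le2^dKB^2+2^d$. By homogeneity,

$$C=2^{d+1}B^4K$$

is a doubling constant of $f$, whether or not the solution exists.

If the solution exists, then $u$ is feasible and $u'=0$. Hence $f_{\min}\le f(u)=(n/K)^k$. If there is no solution, every feasible $y$ has $\|y\|\ge h/72$ by Lemma 6.1. Hence $f_{\min}\ge B^{-1}(h/72)^d$. The ratio of the two thresholds is

$$\frac{(Kh^2)^k}{72^d\,B\,n^k}.\tag{6.1}$$

Here $n$, $B$, $C/K$ and $m/h$ are bounded by fixed polynomials in $N$, independent of $h$ and $K$. Let $\lambda$ be a sufficiently large constant. Then (6.1) exceeds

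- $(Cm^2)^{k-\epsilon}$, when $h=K=N^\lambda$;
- any given constant multiple of $C^am^bn^c$ with $a<k$, when $h=1$ and $K=N^\lambda$;
- any given constant multiple of $C^am^bn^c$ with $b<d$, when $h=N^\lambda$ and $K=1$.

In each case the instance has polynomial size. An algorithm with the indicated ratio would distinguish one solution from none, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. **Q.E.D.**

If we keep only the constraint $\|y\|^2\ge1$, the two thresholds become $K^{-k}$ and $B^{-1}$. So the exponent of $C$ is optimal already for $m=1$. In that case Theorem 4.1 loses only a constant factor. It follows that the exponent of $C$ in Theorem 5.1 is also optimal, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We now construct $p$. A vector $y$ defines a linear functional $L$ on the functions of degree at most $4k$ on $\{-1,1\}^N$, through $L(s^S)=y_S$. Define the moment matrix and the residual vector by

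$$M(y)=\bigl(y_{S\triangle T}\bigr)_{|S|,|T|\le2k},\qquad b(y)=\bigl(L(\ell_c\,s^S)\bigr)_{c,\ |S|\le2k},$$

where $\triangle$ is the symmetric difference. Both are linear in $y$. If the solution exists, then $M(u)$ has rank one and $b(u)=0$. The next lemma says that any departure from the line through $u$ produces either a residual or $k$ comparably large singular values.

**Lemma 6.2** *There is a constant $\gamma>0$, depending only on $k$, such that for every sign system with at most one solution and every $y$,*

$$\max\{\sigma_k(M(y)),\ \|b(y)\|\}\ge\gamma\,\|y'\|_\infty .$$

**Proof.** Assume $y'\ne0$. Choose $S$ maximizing $|y'_S|\,(2k)^{-|S|/2}$, and put $\omega=|y'_S|$. Then $\omega\ge(2k)^{-2k}\|y'\|_\infty$.

*Case 1: $|S|>k$.* Choose distinct subsets $T_0,\dots,T_k$ of $S$, each of size $\lfloor|S|/2\rfloor$. Consider the submatrix of $M(y')$ with rows $T_i$ and columns $S\setminus T_j$. Its $(i,j)$ entry is $y'_{S\setminus(T_i\triangle T_j)}$. The diagonal entries equal $y'_S$. An off-diagonal entry is indexed by a set of size at most $|S|-2$, so its absolute value is at most $\omega/(2k)$ by the choice of $S$. The off-diagonal part therefore has norm at most $\omega/2$, and $\sigma_{k+1}(M(y'))\ge\omega/2$. Since $M(y)-M(y')$ has rank at most one, $\sigma_k(M(y))\ge\omega/2$.

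*Case 2: $|S|\le k$.* Call a subcube of $\{-1,1\}^N$ *solution-free* if it contains no solution, and identify subcubes with their indicator functions. We have $y'_S=L(s^S-\bar s^S)$ if the solution exists, and $y'_S=L(s^S)$ otherwise. In both cases the argument of $L$ is a combination of at most $2^k$ solution-free subcubes that fix the variables in $S$, with coefficients of absolute value at most $2$. One of these subcubes, say $e_*$, satisfies

$$|L(e_*)|\ge2^{-k-1}\omega .$$

We claim that the following splitting step is available. *If $e$ is solution-free, fixes fewer than $2k$ variables, and satisfies $|L(e)|>2\|b(y)\|$, then for some $j$ both halves $e^\pm=e\,(1\pm s_j)/2$ satisfy $|L(e^\pm)|\ge|L(e)|/24$.*

To see this, put $z_j=L(es_j)/L(e)$. The absolute values of the monomial coefficients of $e$ sum to $1$. Hence

$$|\ell_c(z)|=\frac{|L(\ell_ce)|}{|L(e)|}\le\frac{\|b(y)\|}{|L(e)|}<\frac12\qquad\text{for all }c.$$

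Suppose that each $z_j$ is within $1/12$ of a sign $\tilde s_j$. Then $|\ell_c(\tilde s)|<1$ for all $c$, so $\tilde s$ is a solution. It lies in $e$, because $z_j$ equals the prescribed value whenever $e$ fixes $s_j$. This is impossible. So some $j$ satisfies $|1+z_j|>1/12$ and $|1-z_j|>1/12$. The claim follows from $L(e^\pm)=L(e)(1\pm z_j)/2$.

Put $\omega'=2^{-k-1}24^{-k}\omega$. If $\|b(y)\|\ge\omega'/2$, we are done. Otherwise, starting from $e_*$, perform $k-1$ splitting steps. This yields disjoint subcubes $e_1,\dots,e_k$, each fixing fewer than $2k$ variables, with $|L(e_i)|\ge\omega'$. Let the columns of $U$ be their vectors of monomial coefficients. By Parseval's identity these columns are orthogonal and have norm at most $1$, so $\|U\|\le1$. Moreover,

$$U^{\mathrm T}M(y)\,U=\bigl(L(e_ie_j)\bigr)_{i,j}=\operatorname{diag}\bigl(L(e_1),\dots,L(e_k)\bigr).$$

Hence $\sigma_k(M(y))\ge\omega'$. **Q.E.D.**

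**Proof of Proposition 6.1.** Let $\Delta(y)$ be the sum of the squares of all $k\times k$ minors of $M(y)$, and put

$$p(y)=\Delta(y)+\|y\|^2\,\|b(y)\|^{d-2}.$$

This is a form of degree $d$ with integer coefficients, computable in polynomial time for fixed $k$. Write $\sigma_j=\sigma_j(M(y))$. By the Cauchy–Binet formula, $\Delta(y)$ is the $k$-th elementary symmetric function of the numbers $\sigma_j^2$. Thus

$$\sigma_1^2\,\sigma_k^{d-2}\le\Delta(y)\le n^k\,\sigma_1^2\,\sigma_2^{d-2}.$$

Every coordinate of $y$ occurs as an entry of $M(y)$, so $\sigma_1\ge\|y\|/\sqrt n$. Together with Lemma 6.2, this gives

$$p(y)\ge\gamma^{d-2}\,n^{-k}\,\|y\|^2\|y'\|^{d-2}.$$

For the upper bound, use

$$\sigma_1\le n\|y\|,\qquad\sigma_2\le\|M(y')\|\le n\|y'\|,\qquad\|b(y)\|=\|b(y')\|\le6n\|y'\|.$$

Finally, $\|y'\|\le(1+\sqrt n)\|y\|$. Since $n\ge2$, all the constants are absorbed in $n^\beta$ for a suitable $\beta$. **Q.E.D.**

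## 7 Extensions and Discussions

In signal processing the variables are usually complex. Consider

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x^{\mathrm H}A_ix\ge1,\ i=1,\dots,m,\quad x\in\mathbb C^n,\end{array}\tag{7.1}$$

where the $A_i$ are nonzero Hermitian positive semidefinite matrices. We assume that $f$ is a positive definite real form of degree $d=2k$ in the real and imaginary parts of $x$, and that $f(e^{\mathrm i\theta}x)=f(x)$ for all $\theta$. Multicast beamforming is the case $f(x)=\|x\|^2$. The optimal exponent of $m$ is half of its value in the real case.

**Theorem 7.1** *Fix $d=2k\ge2$. Given a doubling constant $C$ of $f$, problem* (7.1) *has a randomized polynomial time algorithm with ratio $O((Cm)^k)$. For every $\epsilon>0$, approximating its optimal value within $m^{k-\epsilon}$ is NP-hard, even for $f(x)=\|x\|^d$ and matrices $A_i$ of rank one.*

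**Proof.** Identify $\mathbb C^n$ with $\mathbb R^{2n}$, and let $J$ be multiplication by $\mathrm i$. Each $A_i$ then commutes with $J$. Restrict (3.1) to the subspace of symmetric matrices that commute with $J$. If $x$ is optimal for (7.1), then $\frac12(xx^{\mathrm T}+Jx(Jx)^{\mathrm T})$ is feasible for the restricted problem and has value $k!\,f(x)/c_d\le f(x)$. So the restricted problem is still a relaxation. The proof of Theorem 5.1 applies inside this subspace, which contains $I$.

For $X$ in the subspace, $X^{1/2}A_iX^{1/2}$ commutes with $J$, so its eigenvalues have even multiplicity. The product in (4.1) is then at most $(1+s)^{-1}$. Taking $s=1/\tau$ gives $\operatorname{Prob}\{\xi^{\mathrm T}A_i\xi\le\tau\}\le e\tau$. The proof of Theorem 4.1 now works with $\tau=1/(3em)$, and the resulting ratio is $O((Cm)^k)$.

For hardness, use variables $z=(x,w)\in\mathbb C^{N+1}\times\mathbb C$. For each form $a$ of Lemma 6.1 and each $\tau\in[-1,1]\cap\frac1h\mathbb Z$, impose

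$$\bigl|(1-|\tau|)\,a(x)+\tau w\bigr|^2\ge1 .\tag{7.2}$$

There are $m\le9h^2(N+1)^2$ constraints. If $s$ is a solution, then $x=2(1,s)$ and $w=2\mathrm i$ are feasible, with $\|z\|^2=4(N+2)$.

Suppose there is no solution, and let $z$ be feasible. After multiplying $z$ by a phase, we may assume $w=\mathrm i|w|$. Lemma 6.1, applied to $\operatorname{Re}x$, gives a form $a$ with $|\operatorname{Re}a(x)|\le72\|z\|/h$. For this $a$, the imaginary part of $(1-|\tau|)a(x)+\tau w$ passes from $-|w|$ to $|w|$ as $\tau$ runs over $[-1,1]$. Its Lipschitz constant is at most $157\|z\|$, so at some grid point its absolute value is at most $79\|z\|/h$. Now (7.2) forces $\|z\|\ge h/151$.

The gap in the optimal value is thus at least $m^k$ divided by a fixed polynomial in $N$. Taking $h$ to be a large power of $N+1$ completes the proof. **Q.E.D.**

Two questions remain open. For the objective $\|x\|^d$, Theorem 6.1 leaves a polylogarithmic factor between the ratio $O(m^d)$ and the conditional lower bound, and we do not know the correct power of $\log m$. Also, the proof of Theorem 5.1 uses an upper bound on the gradient of $g$, which certifies near-minimality but gives no information about maxima. The maximization model of [11] therefore requires a different approach.
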